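# Robust Intervention in Network Equilibria: When Is a Common Shock the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) intervenes in a stable network with nonnegative links and smooth increasing responses. Nature then chooses the dependence among all link weights to maximize a separable loss at equilibrium. With known smooth marginals and outcomes of constant sign, we show that one common shock is a worst case in the network and all its replicas if and only if certain shadow prices and shadow values rise with that shock. The result needs no supermodularity, convexity or small noise. We next take linear responses, quadratic loss and positive outcomes, and let the DM know only link means, variances and a $\kappa$-standard-deviation bound. One inequality per link then makes a two-state, rank-1 distribution an exact worst case for the full Leontief inverse, and gives the robust intervention in closed form. For each integer $\kappa$, relaxing this inequality by any factor above one makes the robust intervention NP-hard to compute.

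**Keywords:** robust intervention; network equilibrium; correlation risk; comonotonicity; computational threshold

## 1 Introduction

A planner who stress-tests a network typically moves all of its links together. Every interbank exposure is high in the same scenario, or every contact rate is. This replaces an unknown joint distribution by one parameter, and it is usually regarded as cautious. It is cautious only if no other dependence among the links would do more harm.

Jeong, Lim and Shin (2026), henceforth JLS, justify the practice when influence travels one step. Their DM chooses $x$, the outcome is $Gx$, and Nature chooses the correlations among the entries of $G$. The worst-case covariance of each row has rank one. In network games, production and contagion, however, the outcome is an equilibrium such as $(I-G)^{-1}x$. JLS treat its second-order truncation with independent rows, and leave higher orders open.

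Equilibrium adds a force that the one-step model lacks. The flow along a link is the link's weight times the sender's outcome, and now both are random. Moving them together raises volatility, but it also raises the expected flow. This helps a DM who is short of her target, so Nature may prefer a link to be weak when its sender is strong. The loss then need not be supermodular, and the classical rearrangement theorems do not apply.

Our main result determines which force prevails. Suppose that links are positive with known smooth marginals, responses are increasing, the network is stable, and outcomes keep their signs. Compute the equilibrium and the agents' shadow prices along the path on which all links move together. The common shock is a worst case if, along this one path, the shadow prices rise and so do the flows valued at those prices. If either condition fails, Nature can do strictly better in a replica of the network, that is, a larger network with the same local structure (Theorem 1). Responses and losses may be convex, concave or neither, and cycles are allowed.

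We then return to the quadratic loss and moment information of JLS, adding a bound on the weights so that equilibrium exists. For positive outcomes, a two-state version of the condition yields an exact rank-1 worst case and a closed-form intervention (Theorem 2).

In regular networks with proportional marginals and quadratic loss, the criterion becomes an exact critical cost of intervention that does not depend on size, degree or topology (Proposition 1). A DM who restrains activity satisfies the two-state condition whenever flows vary moderately (Proposition 2).

The picture changes abruptly past the threshold. In complete networks of even size with small noise and $\kappa\ge\sqrt2$, the worst-case covariance of every row goes from rank one to rank $n-1$ (Proposition 3). In general, the robust intervention becomes NP-hard to compute once the inequality of Theorem 2 is relaxed by any fixed factor (Theorem 3).

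### 1.1 Related Literature

**Intervention in networks.** The linear model is that of Ballester et al. (2006) and Galeotti et al. (2020). The game against Nature and the sign-aligned worst case are due to JLS. Cianfanelli et al. (2026) let an adversary correlate additive shocks in a known network, so that outcomes are linear in the shocks. Banerjee and Feinstein (2022) obtain comonotone worst cases for endowments in a known financial network. Here the links themselves are uncertain.

**Worst-case dependence.** Comonotone couplings maximize expectations of supermodular functions (Lorentz, 1953; Tchen, 1980). The same holds for functions that become supermodular after some coordinates are reversed; see Ennaji et al. (2022). Supermodularity also underlies the tractable robust models of Long et al. (2024), while general coupling problems are NP-hard (Altschuler and Boix-Adserà, 2021). Our theorems cover losses that no reversal makes supermodular. To our knowledge, the characterization and the computational threshold are new.

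**Methods.** We certify optimality by Kantorovich potentials. Obtaining a global certificate from adjoint variables follows the spirit of sufficiency theorems in optimal control (Mangasarian, 1966). The agent terms in our decomposition express the familiar extremality of comonotone sums (Meilijson and Nádas, 1979). The idea that local certificates correspond to graph covers comes from coding theory (Vontobel, 2013). The two-point marginal in Theorem 2 is the classical extremal distribution of the one-dimensional moment problem (Karlin and Studden, 1966).

## 2 Model

### 2.1 Equilibrium and Robust Objective

**Notation.** The agents are $N=\{1,\dots,n\}$ and the links are $E\subseteq N\times N$, with self-loops allowed. A link $e=(i,j)$ has receiver $i$, sender $j$ and random weight $G_e=G_{ij}$. Entries of $G$ outside $E$ are zero. Whenever $e$ appears with $i$ and $j$, we mean $e=(i,j)$. A *source* is an agent who receives no link. A link is *internal* if its sender is not a source. Vector and matrix inequalities are entrywise, and connectedness ignores direction.

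**Equilibrium and loss.** Given an intervention $x\in\mathbb R^n$, outcomes solve
$$
Y_i=F_i\Big(x_i+\sum_jG_{ij}Y_j\Big),\qquad i\in N. \tag{1}
$$
The loss is $L(x,G)=\sum_i\ell_i(Y_i)$. The functions $F_i$ and $\ell_i$ are twice continuously differentiable, and $0<F_i'\le1$. In the *linear-quadratic case*, $F_i$ is the identity and $\ell_i(Y_i)=\frac12(Y_i-z_i)^2$, so $Y=(I-G)^{-1}x$.

**Robust objective.** The DM chooses $x$, and Nature responds with a distribution $\pi$ of $G$ from a set $\Pi$. For a positive semi-definite $C$ and a reference allocation $x^0$, a robust intervention solves
$$
\min_{x}\max_{\pi\in\Pi}\ \mathrm E_\pi[L(x,G)]+\tfrac12\langle x-x^0,C(x-x^0)\rangle. \tag{2}
$$

**Standing properties.**

(A) **Property A (stability).** Admissible weights are nonnegative, and the matrix $G^+$ of largest admissible weights has spectral radius below one.

(B) **Property B (constant signs).** At the intervention considered, no sender's outcome is zero at any admissible $G$.

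Under Property A, (1) is a contraction in a weighted maximum norm, so the equilibrium is unique and smooth in $(x,G)$. Property B holds, for example, in the linear-quadratic case with $x>0$.

### 2.2 Uncertainty Sets and Replicas

We consider two uncertainty sets. Neither restricts dependence within or across rows.

**Known marginals.** Each $G_e$ has a continuously differentiable quantile function $q_e:[0,1]\to(0,\infty)$ with $q_e'>0$. The set $\Pi$ consists of all couplings. Under Property B, put $g_e(t)=q_e(t)$ if the sender's outcome is positive, and $g_e(t)=q_e(1-t)$ if it is negative. Then $G_e=g_e(\tau_e)$, where each *level* $\tau_e$ is uniform on $[0,1]$. The *common shock* is the coupling in which all levels are equal.

**Known moments.** Fix $\kappa\ge1$, means $m_e$ and standard deviations $v_e>0$. The set $\Pi$ consists of all distributions with
$$
\mathrm E[G_e]=m_e,\qquad \operatorname{Var}(G_e)=v_e^2,\qquad |G_e-m_e|\le\kappa v_e .
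$$
Thus $G_e^+=m_e+\kappa v_e$. Put $G_e^-=m_e-v_e/\kappa$ and $p=1/(1+\kappa^2)$. The *two-state shock* sets $G=G^+$ with probability $p$ and $G=G^-$ otherwise. It belongs to $\Pi$, and its covariance matrix across all links has rank one.

**Replicas.** Take a finite index set and, for each link $e$, a permutation $\gamma_e$ of it. The corresponding *replica* has agents $(i,a)$ and, for each $e=(i,j)$ and each index $a$, a link from $(j,\gamma_e(a))$ to $(i,a)$. Copies inherit their responses, losses, interventions and marginals. Nature may couple all copies freely.

The network is a replica of itself. One may think of agents as sectors and of copies as firms. Replicas then share the same sectoral data and differ in which firm supplies which.

## 3 Analysis

### 3.1 Main Theorem: The Common Shock

Let marginals be known and fix $x$. Write $y(t)$ for the equilibrium when every level equals $t$. Along this path, define the flow on a link, the shadow price of an agent and the shadow value of a link by
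$$
f_e(t)=g_e(t)y_j(t),\qquad w_i(t)=\frac{\partial L}{\partial x_i}\big(x,g(t)\big),\qquad W_e(t)=w_i(t)\,|f_e(t)|.
$$
Consider two conditions.

- **(P)** $w_i$ is nondecreasing for every agent who receives at least two links.
- **(V)** $W_e$ is nondecreasing for every internal link.

**Theorem 1.** *Let marginals be known. Assume Property A, and Property B at $x$.*

*(a) (Characterization.) The common shock is a worst case at $x$ in every replica if and only if (P) and (V) hold.*

*(b) (Necessity without replication.) If the links form a forest when direction is ignored, (P) and (V) are necessary in the network itself. In any network, suppose that at least one link joins a set $S\subset N$ with its complement, and that for some $t\in(0,1)$ all such links, in either direction, are internal with $W_e'(t)<0$. Then the common shock is not a worst case.*

*(c) (Robust intervention and uniqueness.) Suppose (P) and (V) hold. If $x$ is a best response to the common shock, the pair is a saddle point of (2). If the monotonicity in (P) and (V) is strict, and the network is connected and has no source, the worst case at $x$ is unique.*

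In (b), self-loops and reciprocal links count as cycles.

Condition (P) says that Nature gains by synchronizing the flows into one agent. Condition (V) says that she gains by synchronizing a link with its sender. The one-step model is the case in which every sender is a source. There (V) is vacuous and (P) follows from convexity of the quadratic loss, which explains why JLS need no such condition.

**Proof sketch of Theorem 1.** At any realized network, each outcome and each flow equals its value at some point of the common path. Write $Y_i=y_i(t_i)$ and $G_eY_j=f_e(r_e)$. Appendix A shows that the expected loss under any coupling falls short of that under the common shock by exactly $\mathrm E[\sum_iA_i+\sum_eB_e]$, where
$$
A_i=\sum_j\int_{t_i}^{r_{ij}}\big(w_i(u)-w_i(t_i)\big)f_{ij}'(u)\,du, \tag{3}
$$
$$
B_e=\int_{r_e}^{\tau_e}\big(W_e(u)-W_e(r_e)\big)\frac{|g_e'(u)|}{g_e(u)}\,du+\int_{r_e}^{t_j}\big(W_e(u)-W_e(r_e)\big)\frac{y_j'(u)}{|y_j(u)|}\,du. \tag{4}
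$$
Conditions (P) and (V) make every term nonnegative. If one fails, we wire a replica so that the negative terms dominate.

### 3.2 Moment Information and the Leontief Inverse

With known moments, Nature also chooses the marginals. Take the linear-quadratic case and put
$$
R^\pm=(I-G^\pm)^{-1},\qquad y^\pm=R^\pm x,\qquad w^\pm=(R^\pm)^{\mathsf T}(y^\pm-z),\qquad f_e^\pm=G_e^\pm y_j^\pm .
$$
For $\theta\ge0$, the two-state counterpart of (V) is
$$
-w_i^-\,(f_e^+-f_e^-)\ \le\ \theta\,(w_i^+-w_i^-)\,m_e\,y_j^-\qquad\text{for every internal link }e. \tag{M$_\theta$}
$$
The DM's best response to the two-state shock is
$$
\hat x=\Big(p(R^+)^{\mathsf T}R^++(1-p)(R^-)^{\mathsf T}R^-+C\Big)^{-1}\Big(\big(pR^++(1-p)R^-\big)^{\mathsf T}z+Cx^0\Big). \tag{5}
$$

**Theorem 2.** *Consider the linear-quadratic case with known moments, and assume Property A.*

*(a) (Rank-1 worst case.) If $y^->0$ and $(\mathrm M_1)$ hold at $x$, the two-state shock is a worst case at $x$.*

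*(b) (Robust intervention.) If they hold at $\hat x$, then $\hat x$ is the unique robust intervention.*

*(c) (Uniqueness.) If $y^->0$ and $(\mathrm M_\theta)$ hold at $x$ with $\theta<1$, and the network is connected and has no source, the worst case at $x$ is unique.*

The hypotheses are checked by solving a few linear systems. The conclusion accounts for walks of every length. It also fixes the dependence across rows and the shape of each marginal, both of which the one-step model leaves undetermined.

### 3.3 Applications

#### 3.3.1 The Regular Network: A Critical Cost

Let $P$ be any doubly stochastic matrix with zero diagonal, whose positive entries are the links. Let $q_e(t)=\beta(t)P_e$, where $0<\beta(t)<1$ and $\beta'>0$. Take the linear-quadratic case with $z=\mathbf 1$, $x^0=0$ and $C=cI$. Write $M(t)=1/(1-\beta(t))$ for the multiplier and $M_0=M(0)$. Expectations below are over uniform $t$.

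**Proposition 1.** *Problem (2) has a saddle point in which all links are at a common quantile if and only if*
$$
c\ \le\ c^*=\frac{M_0(3M_0-2)}{2M_0-1}\,\mathrm E[M]-\mathrm E[M^2].
$$
*In that case the robust intervention is $x_i=\mathrm E[M]/(\mathrm E[M^2]+c)$ for all $i$.*

For example, if the multiplier is uniform on $[2,3]$, then $c^*=1/3$ on a ring, a lattice and a complete network alike. A higher cost leaves the DM further from her target, and depressing expected flows then becomes more valuable to Nature.

Supermodularity cannot deliver this result. With $R=(I-G)^{-1}$, the cross-derivative of $L$ in $G_{ij}$ and $G_{jk}$ at $t=0$ is $y^2(R^{\mathsf T}R)_{ij}+wy(R_{jj}+R_{ki})$. Here $y>0$ and $w<0$ are common to all agents and independent of $n$. On the complete network the first term is $O(1/n)$. For large $n$, the three links of a directed triangle therefore have pairwise negative cross-derivatives, even at $c=0$. No reversal of coordinates makes all three positive.

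#### 3.3.2 Arbitrary Networks: Restraining Activity

**Proposition 2.** *In the setting of Theorem 2, suppose that at $\hat x$ we have $y^->0$, $C(\hat x-x^0)\le0$, and $f_e^+\le(2+\kappa^2)f_e^-$ for every link. Then $\hat x$ and the two-state shock form a saddle point.*

This covers costless intervention. With diagonal $C$, it also covers a DM who lowers every agent's incentive from its reference level, whatever the cost. For a three-standard-deviation band, flows may be up to eleven times as large in the high state as in the low state.

## 4 Beyond the Threshold

### 4.1 The Rank of the Worst Case

Keep $P$, $z$, $x^0$ and $C$ from Subsection 3.3.1, but let only moments be known. Set $m_e=\beta P_e$ and $v_e=\varepsilon m_e$ for a constant $\beta\in(0,1)$, and define
$$
c_0=\frac{\beta}{(1-\beta)^2(1+\beta)} .
$$

**Proposition 3.** *The following hold at the robust intervention.*

*(i) If $c<c_0$, then for all $\varepsilon$ below a bound depending only on $(\beta,c,\kappa)$, the two-state shock is the unique worst case on every connected regular network.*

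*(ii) Let $c>c_0$ and $\kappa\ge\sqrt2$. Let $n\ge4$ be even, with $P_{ij}=1/(n-1)$ for all $i\ne j$. For all sufficiently small $\varepsilon$, the covariance matrix of every row of $G$ has rank $n-1$ under every worst case.*

Thus even the row-wise rank-1 property can fail in equilibrium, with positive links, positive outcomes and arbitrarily small noise. The proof shows that, to first order, Nature moves the fluctuations of outcomes from the top eigenvector of the network to its bottom eigenspace.

### 4.2 The Complexity of Robust Intervention

Under $(\mathrm M_1)$, formula (5) solves the DM's problem in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no method extends this guarantee to a larger constant.

**Theorem 3.** *Fix an integer $\kappa\ge1$ and any $\theta>1$. Consider rational linear-quadratic instances with known moments that satisfy Property A, and satisfy $y^->0$ and $(\mathrm M_\theta)$ at $\hat x$. On these instances it is NP-hard to compute the value of (2) within $n^{-70}$. It is also NP-hard to compute the robust intervention within $n^{-70}$ in each coordinate.*

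The exponent is not optimized. Its role is to rule out a fully polynomial approximation scheme.

## 5 Conclusion

Whether a one-factor stress test is conservative for all networks with a given local structure can be read from the test itself, through the shadow prices along the stress path. Under moment information, the corresponding inequality gives an exact solution for the Leontief inverse, and its constant marks the boundary of tractability.

Three limits remain. Negative links are not covered. Theorem 2 uses the same $\kappa$ for every link. Finally, our conditions need not be necessary in an individual network with cycles, where slack on some links may compensate for a violation on others.

## A Decomposition

### A.1 Known Marginals

Differentiating (1) in $t$ and in $x$ along the common path gives
$$
y_i'=F_i'\sum_jf_{ij}',\qquad f_e'=g_e'y_j+g_ey_j',\qquad w_j=F_j'\cdot\Big(\ell_j'(y_j)+\sum_iw_ig_{ij}\Big). \tag{A.1}
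$$
Our orientation makes $g_e'y_j>0$, so the Neumann series gives $y'\ge0$. Hence $f_e'>0$, and $y_i'>0$ unless $i$ is a source. The functions $w_i$ and $W_e$ are continuously differentiable.

The product $g_e(u)y_j(t)$ is nondecreasing in both arguments. For any $\tau\in[0,1]^E$, the right side of (1) therefore maps the box $[y(0),y(1)]$ into itself, and the equilibrium lies in that box. Consequently there are levels $t_i,r_e\in[0,1]$ with $Y_i=y_i(t_i)$ and
$$
g_e(\tau_e)\,y_j(t_j)=f_e(r_e),\qquad \sum_jf_{ij}(r_{ij})=\sum_jf_{ij}(t_i). \tag{A.2}
$$
The second equation uses injectivity of $F_i$. The level of a source is arbitrary and plays no role. Conversely, any solution of (A.2) describes the equilibrium at $\tau$.

A replica has the same $y(t)$ and $w(t)$ in each copy. Its $G^+$ has the same spectral radius, because the powers have the same row sums. Everything in this subsection therefore applies to replicas.

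Write $L(\tau)$ for the loss, and define
$$
D(\tau)=\sum_e\int_0^{\tau_e}w_iy_jg_e'\,du-L(\tau)+L(0).
$$

**Lemma A1.** *$D=\sum_iA_i+\sum_eB_e$. Moreover, $A_i=0$ if $i$ receives at most one link, and $B_e=0$ if $e$ is not internal.*

*Proof.* By (A.1),
$$
\frac{d}{dt}\ell_j(y_j)=w_j\sum_kf_{jk}'-\sum_iw_ig_{ij}y_j'.
$$
Integrate over $[0,t_j]$ and sum over $j$:
$$
L(\tau)-L(0)=\sum_e\Big[\int_0^{t_i}w_if_e'-\int_0^{t_j}w_ig_ey_j'\Big].
$$
Substitute this into $D$, and use $f_e'=g_e'y_j+g_ey_j'$ on $[0,r_e]$:
$$
D=\sum_e\int_{t_i}^{r_e}w_if_e'+\sum_e\Big[\int_{r_e}^{\tau_e}w_iy_jg_e'+\int_{r_e}^{t_j}w_ig_ey_j'\Big].
$$
By (A.2), $\sum_j\int_{t_i}^{r_{ij}}f_{ij}'=0$. We may thus subtract $w_i(t_i)$ from $w_i$ in the first sum, which gives (3).

The integrands in the bracket equal $W_e|g_e'|/g_e$ and $W_ey_j'/|y_j|$. Also,
$$
\int_{r_e}^{\tau_e}\frac{|g_e'|}{g_e}+\int_{r_e}^{t_j}\frac{y_j'}{|y_j|}=\operatorname{sgn}(y_j)\log\frac{g_e(\tau_e)y_j(t_j)}{f_e(r_e)}=0 .
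$$
We may thus subtract $W_e(r_e)$ from $W_e$, which gives (4).

Finally, (A.2) forces $r_e=t_i$ if $e$ is the only link into $i$. If $j$ is a source, then $y_j'=0$ and $r_e=\tau_e$. ∎

**Lemma A2.** *For every coupling $\pi$, the expected loss under the common shock minus that under $\pi$ equals $\mathrm E_\pi[D]$. The common shock is a worst case if and only if $D\ge0$ on $[0,1]^E$.*

*Proof.* The function $D+L$ is a sum of functions of single levels, so its expectation is the same under all couplings. By Lemma A1, $D$ vanishes on the diagonal. This proves the first claim and sufficiency.

Since $\partial L/\partial G_e=w_iy_j$ along the path, $\nabla D$ also vanishes on the diagonal. Suppose $D(\tau^0)<0$. Let $T$ be uniform on $[0,1]$. With probability $\delta$, independently of $T$, set $\tau_e=(1-\delta)\tau_e^0+\delta T$ for all $e$. Otherwise set $\tau_e=(1-\delta)T+\delta\mathbf 1\{T>\tau_e^0\}$ for all $e$.

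Each $\tau_e$ is uniform. In the first event $\tau$ is within $\delta$ of $\tau^0$ in each coordinate, and in the second it is within $\delta$ of the diagonal. Hence $\mathrm E[D]=\delta D(\tau^0)+o(\delta)$, which is negative for small $\delta$. ∎

### A.2 Known Moments

Assume $y^->0$. Put $\Delta=G^+-G^-$ and write $G_e=G_e^-+\Delta_es_e$. The constraints defining $\Pi$ become
$$
\mathrm E[s_e]=\mathrm E[s_e^2]=p,\qquad 2p-1\le s_e\le1 . \tag{A.3}
$$
Define
$$
h=y^+-y^-=R^+\Delta y^-\ge0,\qquad b=w^+-w^-,\qquad H_e=f_e^+-f_e^-=\Delta_ey_j^-+G_e^+h_j>0 .
$$
Then $h_i=\sum_jH_{ij}$, which is positive unless $i$ is a source.

In this setting, define real numbers $t_i$ and $r_e$ by $Y_i=y_i^-+h_it_i$ and $G_eY_j=f_e^-+H_er_e$, with $t_i=0$ for sources. They satisfy
$$
H_er_e=\Delta_ey_j^-s_e+G_eh_jt_j,\qquad h_it_i=\sum_jH_{ij}r_{ij}. \tag{A.4}
$$
Define
$$
\widetilde D(s)=\sum_e\Delta_e\Big[w_i^-y_j^-s_e+\tfrac12(b_iy_j^-+w_i^-h_j)s_e^2\Big]-L(x,G)+L(x,G^-).
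$$

**Lemma A3.** *Let $Q_e=\Delta_ey_j^-s_e^2+G_e^+h_jt_j^2-H_er_e^2$. Then*
$$
2\widetilde D=\sum_e\Big[b_iH_e(r_e-t_i)^2+b_iQ_e+w_i^-\Delta_eh_j(s_e-t_j)^2\Big], \tag{A.5}
$$
$$
Q_e\ \ge\ \frac{m_ey_j^-}{H_e}\,\Delta_eh_j\,(s_e-t_j)^2. \tag{A.6}
$$

*Proof.* From $(I-G^-)(Y-y^-)=(G-G^-)Y$ we obtain
$$
L(x,G)-L(x,G^-)=\sum_ew_i^-\Delta_es_e(y_j^-+h_jt_j)+\tfrac12\sum_jh_j^2t_j^2 .
$$
Subtracting the two equations $w^\pm=y^\pm-z+(G^\pm)^{\mathsf T}w^\pm$ gives
$$
b_j=h_j+\sum_i\big(b_iG_{ij}^++w_i^-\Delta_{ij}\big). \tag{A.7}
$$
By (A.4), $h_it_i^2=\sum_jH_{ij}\big(r_{ij}^2-(r_{ij}-t_i)^2\big)$. Multiplying (A.7) by $h_jt_j^2$ and summing therefore yields
$$
\sum_jh_j^2t_j^2=\sum_e\Big[b_iH_e\big(r_e^2-(r_e-t_i)^2\big)-(b_iG_e^++w_i^-\Delta_e)h_jt_j^2\Big].
$$
Substitution into $\widetilde D$ proves (A.5).

Next put $\alpha=\Delta_ey_j^-/H_e\in(0,1]$ and $\lambda=G_e/G_e^+\in[0,1]$. By (A.4),
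$$
Q_e=G_e^+h_j\Big[\alpha(s_e-\lambda t_j)^2+(1-\lambda^2)t_j^2\Big]. \tag{A.8}
$$
Write $s_e-t_j=(s_e-\lambda t_j)-(1-\lambda)t_j$. By Cauchy–Schwarz, $(s_e-t_j)^2$ is at most the bracket in (A.8) times
$$
\frac1\alpha+\frac{1-\lambda}{1+\lambda}\ \le\ \frac1\alpha+\frac{\kappa v_e}{m_e}\ \le\ \frac{G_e^+}{\alpha m_e}.
$$
Thus $Q_e\ge\alpha m_eh_j(s_e-t_j)^2$, which is (A.6). ∎

## B Proofs

**Proof of Theorem 1.**

*Step 1: Sufficiency.* Replicas inherit (P) and (V). Under these conditions every term in Lemma A1 is nonnegative, whatever the order of the limits of integration. Lemma A2 applies.

*Step 2: Constructing realizations.* Choose levels $t_i,r_e$ in a compact subinterval of $(0,1)$ that satisfy the second equation of (A.2). If each $r_e$ is close enough to its sender's level $t_j$, the first equation has a solution $\tau_e=r_e+O(|t_j-r_e|)$. The chosen levels then describe the equilibrium at $\tau$, and (4) gives $B_e=O((t_j-r_e)^2)$.

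*Step 3: The cut condition in (b).* Give the agents in $S$ level $t$ and the others level $t+\delta$, for small $\delta>0$. Set $r_e=t_i$ on every link. Then every $A_i$ is zero, and $B_e=0$ on links that do not cross the cut. On a crossing link, $t_j\ne r_e$ and $y_j'>0$, while $W_e$ is strictly decreasing over the range of integration. Hence $B_e<0$. Thus $D<0$, and Lemma A2 applies.

*Step 4: Necessity of (V).* If (V) fails, then $W_e'(t)<0$ for some internal $e$ and some $t\in(0,1)$. Take two copies, let $\gamma_e$ swap them, and let all other permutations be the identity. Apply Step 3 with $S$ equal to the first copy.

*Step 5: Necessity of (P).* Suppose $i$ receives distinct links $e,e'$ and that $w_i'<0$ on a nondegenerate compact subinterval of $(0,1)$. Choose $t^-<t^0<t^+$ in that interval with
$$
f_e(t^+)+f_{e'}(t^-)=f_e(t^0)+f_{e'}(t^0).
$$
Take copies $a=-K,\dots,K$. Give all agents in a copy the same level, rising in steps of size $O(1/K)$ from $t^-$ in copy $-K$, through $t^0$ in copy $0$, to $t^+$ in copy $K$.

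Let $\gamma_e(0)=K$ and $\gamma_e(a)=a-1$ for $a>0$. Let $\gamma_{e'}(0)=-K$ and $\gamma_{e'}(a)=a+1$ for $a<0$. In all remaining cases the permutations fix the index.

For the copies of $e$ and $e'$ entering $(i,0)$, set the flow level equal to the sender's level. For every other link, set it equal to the receiver's level. For large $K$, Step 2 applies. The term $A_{(i,0)}$ is negative and independent of $K$. All other terms vanish, except for at most $2K$ link terms of size $O(K^{-2})$. Hence $D<0$ for large $K$. This completes (a).

*Step 6: Forests and part (c).* A replica of a forest is a disjoint union of copies of it. If the common shock is a worst case in the forest, it is therefore one in every replica, and (a) gives (P) and (V).

The saddle-point claim holds because the two strategies are mutual best responses. Under the uniqueness hypotheses, any worst case has $D=0$ almost surely. Then $B_e=0$ forces $\tau_e=r_e=t_j$, and $A_i=0$ forces $r_e=t_i$. By connectedness, all levels coincide. ∎

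**Proof of Theorem 2.** Assume $(\mathrm M_\theta)$ with $\theta\le1$.

*Step 1: Shadow prices rise.* Let $\nu_i=\max(-b_i,0)$ for non-sources and $\nu_i=0$ for sources. Consider an internal link. If $w_i^-<0$, then $(\mathrm M_\theta)$ gives $b_i>0$. Since $H_e\ge\Delta_ey_j^-$, it also gives $b_iG_e^++w_i^-\Delta_e\ge0$. If $w_i^-\ge0$, the same expression is at least $-G_e^+\nu_i$.

By (A.7), $b_j\ge h_j-((G^+)^{\mathsf T}\nu)_j$ for every non-source $j$. Hence $\nu\le(G^+)^{\mathsf T}\nu$, and Property A forces $\nu=0$. It follows that $b_j\ge h_j>0$ for every non-source.

*Step 2: Parts (a) and (b).* By Lemma A3, $(\mathrm M_\theta)$, and the fact that $h_j=0$ for sources,
$$
2\widetilde D\ \ge\ \sum_eb_i\Big[H_e(r_e-t_i)^2+(1-\theta)\frac{m_ey_j^-}{H_e}\Delta_eh_j(s_e-t_j)^2\Big]\ \ge\ 0 .
$$
Every term of (A.5) vanishes at $G=G^-$ and at $G=G^+$. By (A.3), the expectation of $\widetilde D+L$ is constant on $\Pi$. This proves (a).

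At $\hat x$ we therefore have a saddle point. Any other $x$ does strictly worse against the two-state shock, by strict convexity. This proves (b).

*Step 3: Part (c).* A worst case has $\widetilde D=0$ almost surely, so $s_e=t_j$ and $r_e=t_i$ on every link. Then (A.5) gives $Q_e=0$. By (A.8), either $t_j=0$ or $G_e=G_e^+$. Thus $s_e=t_j\in\{0,1\}$, and (A.4) gives $r_e=s_e$. By connectedness all the $s_e$ coincide, and (A.3) fixes their distribution. ∎

**Proof of Proposition 1.** The unique best response to the common shock is $x\mathbf 1$, where $x=\mathrm E[M]/(\mathrm E[M^2]+c)>0$. At this intervention Property B holds, every link is internal, and
$$
y_i=xM,\qquad w_i=M(xM-1),\qquad W_e=P_e\,x\,M(M-1)(xM-1).
$$
The derivative of $W_e$ in $M$ has the sign of $x-\chi(M)$, where
$$
\chi(M)=\frac{2M-1}{M(3M-2)}=\frac1{2M}+\frac1{2(3M-2)} .
$$
Since $\chi$ is decreasing, (V) holds exactly when $x\ge\chi(M_0)$, that is, when $c\le c^*$. In that case $x\ge1/(2M)$ along the path, which gives (P), and Theorem 1(c) applies.

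If $c>c^*$, then $W_e'(t)<0$ on all links for small $t>0$. Theorem 1(b) applies with $S$ a single agent. ∎

**Proof of Proposition 2.** The first-order condition for $\hat x$ is $w^-+pb=-C(\hat x-x^0)$, so $w^-\ge-pb$. By (A.7), $b\ge h+(G^+-p\Delta)^{\mathsf T}b$. Since $0\le G^+-p\Delta\le G^+$, Property A gives $b\ge0$. The bound on flows says that $pH_e\le f_e^-$. Hence
$$
-w_i^-H_e\le pb_iH_e\le b_if_e^-\le b_im_ey_j^-.
$$
This is $(\mathrm M_1)$, and Theorem 2 applies. ∎

**Proof of Proposition 3.**

*Part (i).* Let $M=1/(1-\beta)$, and let $M^\pm$ be the row sums of $R^\pm$. Then $\hat x=x\mathbf 1$, with $x\to M/(M^2+c)$ as $\varepsilon\to0$. Since $c<c_0<M^2$, we have $w^+>w^-$ for small $\varepsilon$. On every link, the ratio of the left side of $(\mathrm M_1)$ to the right side is
$$
\frac{1-xM^-}{\beta\big(x(M^++M^-)-1\big)}\ \longrightarrow\ \frac{c}{\beta(M^2-c)}<1 .
$$
None of these quantities depends on $P$. Theorem 2 applies.

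*Part (ii), Step 1: The limit problem.* Write $G_e=m_e(1+\varepsilon\xi_e)$. Nature chooses a distribution of $\xi$ on $[-\kappa,\kappa]^E$ with zero means and unit variances. The set of such distributions is compact and independent of $\varepsilon$.

As $\varepsilon\to0$, the DM's convex objective converges locally uniformly to the strictly convex deterministic one. The robust intervention therefore converges to the deterministic optimum. There all outcomes equal some $y>0$, and all shadow prices equal $-\omega y$, where $\omega=c(1-\beta)$.

Expand $L$ to second order in $\varepsilon$ at the robust intervention. The linear term has mean zero, and the coefficient of $\varepsilon^2$ converges uniformly to $\frac12\beta^2y^2\mathcal Q(\xi)$, where
$$
\mathcal Q(\xi)=\|u\|^2-2\omega\sum_eP_e\xi_eu_j,\qquad \big((I-\beta P)u\big)_i=\sum_jP_{ij}\xi_{ij}.
$$
Every limit of worst cases thus maximizes $\mathrm E[\mathcal Q]$. Since nonsingularity is an open condition, it suffices to show that all such maximizers have nonsingular row covariances.

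*Step 2: An upper bound.* Let $\mu=-1/(n-1)$, and for $\Lambda\ge0$ put $a=\sqrt{\Lambda+\omega^2}$. The expression $\Lambda-a+(\omega-\beta\Lambda)\mu$ is negative at $\Lambda=0$. It is positive at $\Lambda=\omega/\beta$, because $c>c_0$ means $\omega(1-\beta^2)>\beta$. Fix a root $\Lambda\in(0,\omega/\beta)$. Expanding the square and using the definition of $u$ gives
$$
\Lambda\sum_eP_e\xi_e^2-\mathcal Q(\xi)=\frac1\Lambda\sum_eP_e(\Lambda\xi_e-au_i+\omega u_j)^2+\frac{2a(\omega-\beta\Lambda)}{\Lambda}\langle u,(P-\mu I)u\rangle .
$$
Here $\langle u,(P-\mu I)u\rangle=(\sum_iu_i)^2/(n-1)$. Thus $\mathrm E[\mathcal Q]\le n\Lambda$, with equality exactly when, almost surely,
$$
\sum_iu_i=0\qquad\text{and}\qquad\Lambda\xi_{ij}=au_i-\omega u_j\quad\text{for all }i\ne j. \tag{B.1}
$$

*Step 3: Attainment and rank.* Let $u$ be a multiple of a uniformly random sign vector with zero sum, and define $\xi$ by (B.1). This agrees with the definition of $u$, because $a-\omega\mu=\Lambda(1-\beta\mu)$. Choose the multiple so that variances equal one. Then $|\xi_e|\le(a+\omega)/\sqrt{a^2+\omega^2}\le\sqrt2$. The bound is therefore attained, and every maximizer satisfies (B.1).

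For any maximizer, $\mathrm E[(au_i-\omega u_j)^2]=\Lambda^2$ for all $i\ne j$. Since $a>\omega>0$, comparing $(i,j)$ with $(j,i)$ shows that all $u_i$ have the same variance. All pairs then have the same covariance. Hence the covariance matrix of $u$ is a positive multiple of the projection onto $\mathbf 1^\perp$.

For each $i$, the map $u\mapsto(au_i-\omega u_j)_{j\ne i}$ is injective on $\mathbf 1^\perp$. The covariance matrix of row $i$ thus has rank $n-1$. ∎

**Proof of Theorem 3.**

*Step 1: A hard coupling problem.* For a graph $\Gamma$ on $n$ vertices, let $J^*$ be the minimum of
$$
J=\sum_{\{i,j\}\in\Gamma}\mathrm E[S_iS_j]
$$
over all couplings of Bernoulli($p$) variables $S_i$. We claim that approximating $J^*$ within $1/5$ is NP-hard. We use the NP-hardness of maximum cut, and of $k$-colorability for each fixed $k\ge3$ (Garey and Johnson, 1979).

If $\kappa=1$, then $2J^*$ is the number of edges minus the size of a maximum cut.

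If $\kappa\ge2$, put $k=1/p$. Let $\Gamma$ be the Cartesian product of a graph $\Gamma_0$ on $n_0$ vertices with the complete graph on $k$ vertices. If $\Gamma_0$ is $k$-colorable, a random cyclic shift of a coloring gives $J^*=0$. Otherwise independent sets of $\Gamma$ have at most $n_0-1$ vertices, so any vertex set $S$ spans at least $|S|-n_0+1$ edges. Since $\mathrm E[\sum_iS_i]=n_0$, this gives $J^*\ge1$.

*Step 2: The network.* Fix an integer $K\ge1$ with $(K+2)/(K+p)<\theta$. We may assume that $n$ is large. Implied constants depend only on $K$ and $\kappa$. Put $\eta=n^{-3}$ and $\zeta=\eta^7$.

Give each vertex a self-loop $G_{ii}=\eta(K+s_i)$. For each edge $\{i,j\}$ with $i<j$, add the link $G_{ij}=\zeta(K+s_{ij})$. All the variables $s$ obey (A.3), which specifies the moments. Set every target to $z=1+2(K+1)\eta$, and take $x^0=\mathbf 1$ and $C=\zeta^{-2}I$. Property A holds.

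By the first-order condition, the DM's best response to any distribution lies within $O(\sqrt n\,\zeta^2)$ of $\mathbf 1$ in Euclidean norm. At $\hat x$ we therefore have
$$
y_i^-=1+O(\eta),\quad h_i=O(\eta),\quad w_i^-=-(K+2)\eta+O(\eta^2),\quad b_i=\eta+O(\eta^2).
$$
On every link, $H_e/(m_ey_j^-)=1/(K+p)+O(\eta)$. Thus $y^->0$ and $(\mathrm M_\theta)$ hold.

*Step 3: Expansion at $x=\mathbf 1$.* Define
$$
\rho(s)=\frac1{1-\eta(K+s)},\qquad \varphi=\tfrac12(\rho-z)^2,\qquad \psi=\rho(\rho-z)=\eta(s-K-2)+O(\eta^2).
$$
With $\sum_{ij}$ running over the links that come from edges,
$$
L=\sum_i\varphi(s_i)+\zeta\sum_{ij}(K+s_{ij})\psi(s_i)\rho(s_j)+O(n^3\zeta^2), \tag{B.2}
$$
$$
\sum_iY_i=\sum_i\rho(s_i)+\zeta\sum_{ij}(K+s_{ij})\rho(s_i)\rho(s_j)+O(n^3\zeta^2). \tag{B.3}
$$
Below, "const" and $V_0,V_1,V_2$ denote rational numbers that are computable in polynomial time and do not depend on Nature's choice.

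Fix an admissible distribution and put $\sigma=\sum_i\mathrm E[s_i^2(1-s_i)]\ge0$. We have $\varphi'''=6\eta^3(1+O(\eta))$ and $\rho'''=O(\eta^3)$. Quadratic Hermite interpolation at the nodes $0,0,1$, together with (A.3), gives
$$
\mathrm E\sum_i\varphi(s_i)=\text{const}-(1+O(\eta))\eta^3\sigma,\qquad \mathrm E\sum_i\rho(s_i)=\text{const}+O(\eta^3\sigma).
$$

*Step 4: Rounding.* On $[-1,1]$ we have $(s-\mathbf 1\{s>1/2\})^2\le4s^2(1-s)$. Round each $s_i$ in this way, and correct the mean by independent randomization. This gives Bernoulli($p$) variables $S_i$ with $\mathrm E|s_i-S_i|\le4\sqrt\sigma$. Let $J\ge J^*$ be their value in Step 1.

Replacing each $s_i$ by $S_i$ in the sums over $ij$ changes the expectations of (B.2) and (B.3) by at most
$$
O(n^2\zeta\sqrt\sigma)\le\tfrac14\eta^3\sigma+O(n^4\zeta^2\eta^{-3})=\tfrac14\eta^3\sigma+O(\zeta\eta^2/n).
$$
Put $d_{ij}=s_{ij}-S_i$ and $d=\sum_{ij}\mathrm E[d_{ij}^2]$. By (A.3), $\mathrm E[d_{ij}]=0$ and $\mathrm E[S_id_{ij}]=-\frac12\mathrm E[d_{ij}^2]$. Hence
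$$
\mathrm E[d_{ij}\psi(S_i)\rho(S_j)]=-\tfrac\eta2\mathrm E[d_{ij}^2]+O\big(\eta^2\mathrm E|d_{ij}|\big)\le-\tfrac\eta4\mathrm E[d_{ij}^2]+O(\eta^3).
$$
Moreover, $(K+1)\psi(1)-K\psi(0)=-\eta+O(\eta^2)$ and $\rho(1)-\rho(0)=\eta+O(\eta^2)$. Hence
$$
\mathrm E[(K+S_i)\psi(S_i)\rho(S_j)]=\text{const}-\eta^2\mathrm E[S_iS_j]+O(\eta^3).
$$
Combining these estimates, and using $n^2\eta=1/n$,
$$
\mathrm E[L]\le V_0-\zeta\eta^2J-\tfrac12\eta^3\sigma-\tfrac14\zeta\eta\,d+O(\zeta\eta^2/n). \tag{B.4}
$$
Nature can set $s_i=s_{ij}=S_i$ for a coupling that attains $J^*$. Then $\sigma=d=0$, and (B.4) holds with equality up to its error term. The worst-case loss at $x=\mathbf 1$ is therefore
$$
V_0-\zeta\eta^2\big(J^*+O(1/n)\big). \tag{B.5}
$$

*Step 5: The value.* By the minimax theorem, (2) has a saddle point $(x^*,\pi^*)$, and $x^*$ is unique by strict convexity. By Step 2, replacing $x^*$ with $\mathbf 1$ changes the objective by $O(n\zeta^2)$ under every distribution. The value of (2) is thus also given by (B.5). Since $\zeta\eta^2=n^{-27}$, computing it within $n^{-70}$ determines $J^*$ within $1/5$.

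*Step 6: The intervention.* At $x=\mathbf 1$, the distribution $\pi^*$ is within $O(n\zeta^2)$ of optimal. By (B.4), it satisfies
$$
J=J^*+O(1/n),\qquad \eta^3\sigma=O(\zeta\eta^2/n),\qquad d=O(\eta/n).
$$
In (B.3) we have
$$
\mathrm E[(K+S_i)\rho(S_i)\rho(S_j)]=\text{const}+\eta\,\mathrm E[S_iS_j]+O(\eta^2),
$$
$$
\sum_{ij}\mathrm E[d_{ij}\rho(S_i)\rho(S_j)]=O(\eta n\sqrt d)=O(\eta/n).
$$
Therefore $\mathrm E_{\pi^*}[\sum_iY_i]=V_1+\zeta\eta(J^*+O(1/n))$.

Now sum the DM's first-order conditions over agents. With $Y$ and $L$ evaluated at $x=\mathbf 1$,
$$
\zeta^{-2}\sum_i(1-x_i^*)=\mathrm E_{\pi^*}\Big[2L+z\sum_i(Y_i-z)\Big]+O(n\zeta^2)=V_2+\zeta\eta\big(J^*+O(1/n)\big).
$$
An error of $n^{-70}$ in each coordinate of $x^*$ changes the left side by at most $n^{-27}$, whereas $\zeta\eta=n^{-24}$. Such an approximation of $x^*$ therefore determines $J^*$ within $1/5$. ∎
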